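# Exact Limits of Efficient Prompt Tuning: A Sharp Phase Transition in Norm and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the computational phase transition of prompt tuning exactly. The task is to run a frozen, unmasked transformer on a batch of length-$L$ inputs that share a soft prompt of length $L_p$, and to differentiate the loss with respect to the prompt, both to inverse-polynomial error. Let $B$ bound the entries of all queries and keys. For every constant depth of at least three, the critical norm is
$$B_\star=\sqrt{\tfrac12\ln(L_p/L)},$$
with a window of order $\log\log L_p$ in $B^2$. Below the window, the cost per example approaches $L\cdot L_p$ as the batch grows. This holds even at norms where a single example needs quadratic time under the Strong Exponential Time Hypothesis (SETH). In or above the window, SETH forces time $L_p^{2-o(1)}$ per example, even after polynomial preprocessing of the prompt. At depths one and two this transition does not occur. Our algorithm uses fast matrix multiplication, and we prove a matching lower bound from $k$-Clique. Finally, if $B^2$ is read as a bound on the logits, the same critical point governs one-token inputs processed one at a time with constant error.

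## 1 Introduction

We determine when prompt tuning takes subquadratic time per example. Prompt tuning adapts a frozen model by learning soft tokens that precede every input (Lester et al., 2021). Hu et al. (2025) prove that it is universal, using prompts far longer than the inputs. They also derive, from Alman and Song (2023), an efficiency transition at $B=\Theta(\sqrt{\log(L_p+L)})$.

That criterion has an unspecified constant and concerns one attention head on one sequence. In particular, it does not use the defining feature of prompt tuning: every example has the same prompt.

**Definition 1.1 (Prompt Tuning).** Let $\tau$ be a frozen transformer and let $(X^{(e)},Y^{(e)})_{e\in[N]}$ be pairs of matrices in $\mathbb R^{d\times L}$. For $P\in\mathbb R^{d\times L_p}$, let $\tau_P(X)$ be the last $L$ columns of $\tau([P,X])$. Prompt tuning minimizes
$$F(P)=\tfrac12\sum_{e=1}^N\big\|\tau_P(X^{(e)})-Y^{(e)}\big\|_F^2 .$$

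When $L_p\gg L$, almost all the work comes from the prompt attending to itself. With a causal mask, this work is done once. Without a mask, each input changes the hidden states of the prompt, and the standard algorithm spends $L_p^2$ time on every example. This is the situation in the model of Hu et al., in encoders, and in diffusion language models.

**Question 1.** Can different examples share the cost of the prompt's self-attention?

**Question 2.** At exactly which norm and depth does sharing become impossible?

We study both parts of a tuning step.

**Problem 1 (Batch Prompt Tuning).** We are given $\tau$, $P$, the $N$ examples and an error $\delta>0$.

- **Inference:** compute every $\tau_P(X^{(e)})$ to entrywise error $\delta$.
- **Gradient:** compute $\nabla F(P)$ to entrywise error $\delta$. Here all ReLU pre-activations are promised to have absolute value at least $\delta$, so that the derivative is meaningful at finite precision.

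**Contributions.**

- **Efficiency.** If prompt tokens place little attention on the input, then both tasks reduce to multiplying by matrices that are common to all examples (Theorem 2.1). This holds at every constant depth, however sharp the attention inside the prompt is.
- **Exact threshold.** From depth three on, sharing becomes impossible precisely at $B_\star$ (Theorems 2.3 and 2.4). For $L=1$, the exponent of the cost per example jumps from $1$ to $2$.
- **Robustness.** The matrix multiplication term is necessary under the $k$-Clique hypothesis (Theorem 3.1). Under a logit bound, the jump persists without batching and at constant error (Theorem 3.2).

**Organization.** Section 2 presents the phase transition and Section 3 its robustness. Appendix A covers related work and limitations. Appendices B–D contain the proofs.

**Notations.** We write $n=L_p$ and assume $1\le L\le n$. Tokens $1,\dots,n$ form the prompt. We write $\mathcal T_{\rm mat}(n,n,N)$ for the time to multiply $n\times n$ by $n\times N$ matrices of $O(\log n)$-bit integers. Thus $\mathcal T_{\rm mat}(n,n,n^\nu)\le n^{\omega(1,1,\nu)+o(1)}$, and $\omega=\omega(1,1,1)$.

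## 2 Computational Limits of Prompt Tuning: The Exact Phase Transition

**Overview of Our Results.** The relevant quantity is the gap
$$\sigma=\ln(L_p/L)-2B^2 .$$
For $B=\Omega(\sqrt{\log n})$, the table gives the cost per example in the limit of large polynomial batches. Every exponent is optimal under SETH.

| | $\sigma/\log\log n\to\infty$ | $\sigma\le O(\log\log n)$ |
|---|---|---|
| depth 1 or 2 | $L\cdot L_p$ | $L\cdot L_p$ |
| depth at least 3 | $L\cdot L_p$ | $L_p^2$ |

**Comparing with Prior Works.**

- **Exact constant.** Alman and Song (2023) and Hu et al. (2025) separate $B=o(\sqrt{\log n})$ from $B=C\sqrt{\log n}$ for an unspecified $C$. For batches we find the critical constant, its dependence on $L$, and the second-order window.
- **Beyond the single-sequence barrier.** Take $L=1$ and $B^2=0.49\ln n$. One example needs $n^{2-o(1)}$ time under SETH. We process $n^{0.32}$ examples in time $n^{2+o(1)}$, and sufficiently large batches in time $n^{1+\varepsilon}$ per example.
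- **Whole models.** We treat all layers and the gradient. The quadratic lower bound per example also allows preprocessing.

**Technical Overview.** Run the transformer on the prompt alone, and let $\bar A$ be one of the resulting attention matrices. Below $B_\star$, an input changes the corresponding logits by a small matrix $\Delta$ of low rank. Up to normalization, the new attention matrix has entries $\bar A_{ij}e^{\Delta_{ij}}$. We keep $\bar A$ exact and apply the polynomial method only to $e^{\Delta_{ij}}$. Every example then needs products with the same matrix $\bar A$, and these can be batched.

At $B_\star$, the first layer can copy the input into every prompt token at full strength. The second layer then poses a new Orthogonal Vectors instance for each example. The third layer collects the answer.

### 2.1 Preliminaries and Problem Setup

**Transformer Block.** We use the architecture of Hu et al. (2025). A head of size $s$ maps states $z_i\in\mathbb R^d$ to $q_i=W_Qz_i$, $k_i=W_Kz_i$ and $v_i=W_Vz_i$ in $\mathbb R^s$. It then computes
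$$S_{ij}=\frac{\langle q_i,k_j\rangle}{s},\qquad A_{ij}=\frac{e^{S_{ij}}}{\sum_{j'}e^{S_{ij'}}},\qquad o_i=\sum_jA_{ij}v_j .$$
A block adds $W_Oo_i$ to $z_i$ for each head, and then applies $z\mapsto z+W_2\,\mathrm{ReLU}(W_1z+b_1)+b_2$ to each token. A transformer of depth $D$ is a composition of $D$ blocks.

The factor $1/s$ is the normalization of Alman and Song. For another inverse temperature $\beta$, replace $B^2$ by $\beta sB^2$ throughout.

**Parameters.** An instance has:

- *size* $\Lambda\in[\ln n,n]$ if the dimensions, the number of heads, and the magnitude and bit length of every given number are at most $\Lambda$;
- *norm* $B$ if every entry of every query and key, in every block and example, has absolute value at most $B$;
- *leakage* $\theta$ if $\sum_{j>n}A_{ij}\le\theta$ for every prompt token $i$, in every head, block and example.

Norm $B$ places all logits in $[-B^2,B^2]$. It therefore implies leakage
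$$\theta=\frac{Le^{B^2}}{ne^{-B^2}}=e^{-\sigma}. \tag{2.1}$$

We take $\delta=n^{-a}$ and $N=\lfloor n^\nu\rfloor$. The numbers $D$, $a$ and $\nu\ge0$ are constants, and implicit constants may depend on them. Algorithms run on a word RAM and read all of their input that has not been preprocessed.

**Hypothesis 1 (SETH; Impagliazzo and Paturi, 2001).** There is no $\varepsilon>0$ such that, for all $k$, $k$-SAT on $v$ variables has a bounded-error algorithm running in time $O(2^{(1-\varepsilon)v})$.

### 2.2 Below the Critical Norm, Examples Share the Prompt's Attention

We answer Question 1 in terms of leakage alone.

**Theorem 2.1 (Batch Algorithm).** There is a constant $C=C(D,a,\nu)$ with the following property. Given a leakage bound $\theta\in[1/n,\Lambda^{-C}]$, Inference and Gradient can be solved deterministically in time
$$\big(\mathcal T_{\rm mat}(n,n,N)+NLn\big)\cdot n^{C\ln\Lambda/\ln(1/\theta)}. \tag{2.2}$$

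*Proof Sketch.* The matrix $\Delta$ has rank at most $2s$ and entries at most $\sqrt\theta$. A Taylor expansion of degree $O(\ln n/\ln(1/\theta))$ therefore suffices. See Appendix B. ∎

**Remark 2.1.** Simply reusing cached keys and values can incur an error of order $\theta$. Theorem 2.1 reaches error $n^{-a}$ for every constant $a$, so it does compute the effect of the input on the prompt.

Shallow models need no assumption on norm or leakage.

**Proposition 2.2 (Depths One and Two).** Both tasks take time $NLn\Lambda^{O(1)}$ when $D=1$, and time $(n^2+NLn)\Lambda^{O(1)}$ when $D=2$.

*Proof.* See Appendix B.3. ∎

### 2.3 At the Critical Norm, Three Layers Prevent Sharing

For the rest of Section 2, let $L=\lfloor n^\ell\rfloor$ for a constant $\ell\in[0,1)$. Let $B=B(n)$ be efficiently computable, with $B^2\ge b\ln n$ for some constant $b>0$.

**Theorem 2.3 (Lower Bounds).** Assume SETH. For every $\varepsilon>0$ there are constants $a,c$ such that, with $\delta=n^{-a}$, size $(\ln n)^c$ and norm $B$, neither task has a bounded-error algorithm running in time:

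- (a) $O(Nn^{2-\varepsilon})$, if $D\ge3$ and $\sigma\le O(\log\log n)$;
- (b) $O(n^{2-\varepsilon})$, if $D\ge2$;
- (c) $O(NLn^{1-\varepsilon})$, if $D\ge1$.

Part (a) still holds if $(\tau,P)$ may be preprocessed in any fixed polynomial time, with $a,c$ depending on the polynomial. The hard instances have one head per block and $d=O(\log n)$.

*Proof Sketch.* We reduce from 3-Orthogonal Vectors. Two of the sets are stored in the prompt, and the third is the dataset. See Appendix C. ∎

### 2.4 Efficiency Criterion for Prompt Tuning

Fix either task. Let $E$ be the infimum of the numbers $x$ such that, for all constants $a$ and $c$, instances with error $n^{-a}$, size $(\ln n)^c$ and norm $B$ can be solved with bounded error in time $O(n^x)$. Our main theorem answers Question 2.

**Theorem 2.4 (Exact Phase Transition).** Assume SETH and let $D\ge3$.

1. If $2B^2\ge\ln(L_p/L)-O(\log\log n)$, then $E=\nu+2$.
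2. If $\big(\ln(L_p/L)-2B^2\big)/\log\log n\to\infty$, then
$$\max\{2,\ \nu+1+\ell\}\ \le\ E\ \le\ \max\{\omega(1,1,\nu),\ \nu+1+\ell\}.$$
In particular, $E<\nu+2$ for every $\nu>0$.

The exponent per example, $\lim_{\nu\to\infty}(E-\nu)$, equals $2$ in case 1 and $1+\ell$ in case 2.

Regardless of $\sigma$, depth two has $E=\max\{2,\nu+1+\ell\}$ and depth one has $E=\nu+1+\ell$. All upper bounds are unconditional.

*Proof.* Theorem 2.3 gives the lower bounds. Direct evaluation gives the upper bound in case 1, and Proposition 2.2 gives those for $D\le2$.

In case 2, use (2.1). We have $\theta\ge1/n$ and $\ln\Lambda/\ln(1/\theta)=c\ln\ln n/\sigma\to0$. So Theorem 2.1 applies with overhead $n^{o(1)}$.

Next, $\omega(1,1,\nu)=2$ for $\nu\le0.32$ (Vassilevska Williams et al., 2024). Splitting a larger batch gives $\omega(1,1,\nu)\le\max\{2,\nu+1.68\}$, which is less than $\nu+2$ when $\nu>0$. Finally, $\omega(1,1,\nu)-\nu\to1$ as $\nu\to\infty$ (Lotti and Romani, 1983). ∎

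**Remark 2.2.** The two bounds in case 2 coincide for $\nu\le0.32$. They also coincide for all large $\nu$ when $\ell>0$, and for all $\nu$ if $\omega=2$.

## 3 Robustness of the Phase Transition

### 3.1 Matrix Multiplication Is Necessary

**Hypothesis 2 ($k$-Clique; see Abboud et al., 2015).** For every $\varepsilon>0$, there are arbitrarily large $k$ for which $3k$-cliques in $v$-vertex graphs cannot be detected in time $O(v^{(\omega-\varepsilon)k})$.

**Theorem 3.1.** Consider Inference with $D=3$, $L=1$, $N=n$, $\delta=n^{-4}$, leakage $3/n$ and size $n^\gamma$, for a small constant $\gamma>0$. It can be solved in time $n^{\omega+O(\gamma)}$. Under Hypothesis 2, it cannot be solved in time $O(n^{\omega-\varepsilon})$ for any $\varepsilon>0$.

*Proof.* The algorithm is Theorem 2.1. See Appendix D.1 for the lower bound. ∎

### 3.2 The Transition Persists for One Input at a Time

The next result uses neither batches nor fast matrix multiplication. Its lower bound holds at constant error.

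**Theorem 3.2 (Online Phase Transition).** Let $D\ge3$, $L=1$, $\Lambda=n^{o(1)}$ and $n^{-1/2}\le\delta\le1/4$. Suppose all logits are promised to lie in $[-\rho,\rho]$, and fix $\eta>0$.

1. If $\rho\le(\frac12-\eta)\ln n$, then after $n^{2+o(1)}$ preprocessing, each input can be evaluated in time $n^{1+o(1)}$ with success probability at least $1-1/n$.
2. If $\rho\ge(\frac12+\eta)\ln n$, then under SETH no algorithm with polynomial preprocessing evaluates each input in time $O(n^{2-\varepsilon})$, for any $\varepsilon>0$.

*Proof Sketch.* Below the threshold, the cached attention rows remain good sampling distributions even when the cached states are too inaccurate to use directly. We correct the states by multilevel sampling. Above the threshold, we combine the construction of Theorem 2.3 with a Chebyshev polynomial. See Appendices D.2 and D.3. ∎

## 4 Discussion and Concluding Remarks

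The cost of a long prompt is decided by whether an input can redirect the attention among the prompt tokens. With logits in $[-B^2,B^2]$, a group of $L$ tokens can compete with $L_p$ tokens once $Le^{B^2}\approx L_pe^{-B^2}$. Our results show that this balance is the exact boundary for all algorithms, assuming SETH.

**Practical Implications.**

- **Measure leakage.** Our algorithms depend on the attention that prompt tokens pay to the input. They do not require diffuse attention inside the prompt.
- **Longer inputs need smaller norms.** The critical norm depends on $L_p/L$ and decreases as $L$ grows.
- **Caches have a worst-case limit.** Above the threshold, no polynomial-time preprocessing makes accurate inference truly subquadratic at depth three.

# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Fine-Grained Complexity of Attention.** Alman and Song (2023, 2024) apply the polynomial method to attention and its gradient. Gupta et al. (2025) handle large entries in constant dimension and reduce gradients to attention computations. Haverbeck et al. (2026) study hardness at low precision. Van den Brand et al. (2024) use matrix multiplication to maintain one head under updates.

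The closest lower bound is that of Saha et al. (2026). They use 3-Orthogonal Vectors to show that different heads and layers cannot share work. We study sharing across examples, where the answer depends on the norm.

**Shared Prefixes and Caches.** Juravsky et al. (2024) batch attention to a shared prefix in causal models. Liang et al. (2024) compress long prefixes by the polynomial method. Ma et al. (2025) and Wu et al. (2025) propose approximate caches for bidirectional models and evaluate them empirically.

**Tools.** Several of our ingredients are known.

- Splitting attention into a prompt part and an input part appears in Petrov et al. (2024) and Hu et al. (2025).
- Recovering counts from kernel sums follows Alman et al. (2020) and Alman and Guan (2024).
- Viewing a $3k$-clique as a triangle of $k$-cliques is due to Nešetřil and Poljak (1985).
- The Chebyshev embedding follows Nisan and Szegedy (1994) and Ahle et al. (2016).
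- For multilevel sampling and its nested form, see Giles (2008) and Syed and Wang (2023).

### A.2 Limitations

The lower bounds are conditional and worst-case. The best exponents in Theorem 2.4 rely on impractical matrix multiplication algorithms. Two questions remain open: the online complexity below the threshold at arbitrary inverse-polynomial error, and the exact exponents at constant error under a norm bound in place of a logit bound.

## B Proofs of Section 2.2

### B.1 Stability and the Reference Run

For one head, let $u_i$ be the derivative of the loss with respect to $o_i$. Backpropagation computes
$$\nabla v_j=\sum_iA_{ij}u_i,\qquad \nabla q_i=\frac1s\sum_jA_{ij}\langle u_i,v_j-o_i\rangle k_j,\qquad \nabla k_j=\frac1s\sum_iA_{ij}\langle u_i,v_j-o_i\rangle q_i. \tag{B.1}$$

**Lemma B.1 (Stability).**

1. All states, queries, keys and values are bounded by $\Lambda^{O(1)}$. On such states, a block is $\Lambda^{O(1)}$-Lipschitz in the max norm, for any number of tokens.
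2. Small errors in the data or in intermediate results are amplified by at most $n^{O(1)}$ in the forward pass. The same holds in the backward pass, provided no pre-activation changes sign.

*Proof.* Each $o_i$ is a convex combination of values, so each block increases the bound on magnitudes by a factor $\Lambda^{O(1)}$. Moreover,
$$dA_{ij}=A_{ij}\Big(dS_{ij}-\sum_{j'}A_{ij'}\,dS_{ij'}\Big),\qquad\text{so}\qquad\sum_j|dA_{ij}|\le2\max_j|dS_{ij}|.$$
The logits and the tokenwise maps are $\Lambda^{O(1)}$-Lipschitz. This proves part 1.

Apart from softmax and ReLU, both passes consist of a constant number of stages. Each stage sums $n^{O(1)}$ products of boundedly many numbers of size $n^{O(1)}$. The derivative of ReLU is constant while the sign is unchanged. This proves part 2. ∎

The *reference run* is the forward pass on $P$ alone. Bars denote its quantities. It takes time $n^2\Lambda^{O(1)}$.

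**Lemma B.2 (The Prompt Stays Near the Reference Run).** If the leakage is $\theta$, then in every block and for all $i,j\le n$,
$$\|z_i-\bar z_i\|_\infty\le\Lambda^{O(1)}\theta\qquad\text{and}\qquad|S_{ij}-\bar S_{ij}|\le\Lambda^{O(1)}\theta .$$

*Proof.* For $i\le n$, write $o_i=(1-\mu_i)o_i'+\mu_io_i''$. Here $o_i'$ and $o_i''$ are the softmax averages over the prompt and over the input, and $\mu_i\le\theta$. Thus $\|o_i-o_i'\|_\infty\le\Lambda^{O(1)}\theta$.

Replacing every $o_i$ by $o_i'$ amounts to applying the block to the prompt states alone. Let $x_t$ be the largest deviation of a prompt state after $t$ blocks. Lemma B.1 gives $x_{t+1}\le\Lambda^{O(1)}(x_t+\theta)$, and $x_0=0$. Since $D$ is constant, the first bound follows, and it implies the second. ∎

### B.2 Proof of Theorem 2.1

**Lemma B.3 (Batched Attention Products).** Fix a head, a constant $a'$, and $\theta\in[1/n,\min\{1/4,1/\Lambda\}]$. For each of $N$ examples, suppose we are given:

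- queries and keys bounded by $\Lambda^{O(1)}$, such that $\Delta_{ij}=S_{ij}-\bar S_{ij}$ satisfies $|\Delta_{ij}|\le\sqrt\theta$ for $i,j\le n$;
- a vector $w\in\mathbb R^{n+L}$ bounded by $n^{O(1)}$.

Then all the products $Aw$ and $A^\top w$ can be computed to error $n^{-a'}$ within a time bound of the form (2.2).

*Proof.* **Step 1: the prompt block.** Let $G_{ij}=\bar A_{ij}e^{\Delta_{ij}}$ for $i,j\le n$. We first show how to multiply by $G$ and $G^\top$. We have
$$\Delta_{ij}=\big\langle (q_i,-\bar q_i)/s,\ (k_j,\bar k_j)\big\rangle ,$$
an inner product in dimension $2s$. Taking tensor powers gives explicit vectors $\phi_i,\psi_j\in\mathbb R^M$, with $M\le(2s)^{t+1}$, such that
$$\sum_{p=0}^t\frac{\Delta_{ij}^p}{p!}=\langle\phi_i,\psi_j\rangle .$$
For $t\ge1$ this differs from $e^{\Delta_{ij}}$ by at most $\theta^{t/2}$. Hence, for $w\in\mathbb R^n$,
$$\Big|(Gw)_i-\sum_{r=1}^M\phi_{ir}\sum_{j\le n}\bar A_{ij}\,\psi_{jr}w_j\Big|\le n\|w\|_\infty\theta^{t/2}.$$
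The analogous estimate holds for $G^\top$. A degree $t=O(\ln n/\ln(1/\theta))$ makes the error smaller than any prescribed inverse polynomial.

The matrix $\bar A$ does not depend on the example. For each $r$, put the $N$ vectors $(\psi_{jr}w_j)_j$ into the columns of one matrix and multiply it by $\bar A$. This takes $M$ matrix products in total.

Both $M$ and the entries of $\phi_i,\psi_j$ are at most
$$\Lambda^{O(t)}=n^{O(\ln\Lambda/\ln(1/\theta))}\le n^{O(1)}.$$
So it suffices to round all factors to $O(\log n)$ bits and multiply the rounded matrices exactly.

**Step 2: normalization.** Apply Step 1 to the all-ones vector. Since $(G\mathbf 1)_i\in[e^{-1/2},e^{1/2}]$, we obtain
$$\ln\sum_{j\le n}e^{S_{ij}}=\ln\sum_{j\le n}e^{\bar S_{ij}}+\ln(G\mathbf 1)_i$$
to any inverse-polynomial accuracy. Including the other $L$ logits gives the logarithm of the full normalizer of row $i$. For $i,j\le n$ we then have
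$$A_{ij}=\gamma_iG_{ij},\qquad \gamma_i=\frac{\sum_{j\le n}e^{\bar S_{ij}}}{\sum_{j\le n+L}e^{S_{ij}}}\le e^{1/2}.$$
Thus Step 1 handles the prompt block of both $A$ and $A^\top$.

**Step 3: the remaining entries.** Each example has $O(Ln)$ entries with $i>n$ or $j>n$. We compute these explicitly, using Step 2 for the normalizers of the rows $i\le n$. ∎

*Proof of Theorem 2.1.* Choose $C$ large enough that Lemma B.2 gives $|S_{ij}-\bar S_{ij}|\le\sqrt\theta/2$. Perform the reference run. Then process all examples together, one block at a time.

In the forward pass, a head needs $s$ products with $A$. In the backward pass, expanding the inner products in (B.1) shows that it needs $O(s^2)$ products with $A$ or $A^\top$. All other work is tokenwise and costs $Nn\Lambda^{O(1)}$.

We compute each product by Lemma B.3, using the queries and keys computed so far. By Lemma B.1 and induction, the accumulated error is at most $n^{O(1)-a'}$, where the implicit constant does not depend on $a'$. For large $a'$, this has three consequences:

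- The computed logits are within $1/(2\sqrt n)\le\sqrt\theta/2$ of the true ones, so Lemma B.3 applies at the next block.
- In the Gradient task, all computed pre-activations have the correct sign.
- The final error is at most $\delta$.

There are $\Lambda^{O(1)}$ calls to the lemma. Since $\theta\ge1/n$, this factor is absorbed in (2.2). ∎

### B.3 Proof of Proposition 2.2

In the last block, both passes need only the $L$ attention rows of the input tokens. This costs $NLn\Lambda^{O(1)}$ and settles $D=1$.

Let $D=2$. In the first block, the prompt's queries, keys and values do not depend on the example. So $A_{ij}=\gamma_i\bar A_{ij}$ for $i,j\le n$, where $\gamma_i\in[0,1]$ is computed from the reference normalizer and $L$ further logits. The forward pass uses
$$o_i=\gamma_i\bar o_i+\sum_{j>n}A_{ij}v_j .$$

The backward pass through this block is needed only summed over examples. Put
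$$U_i=\sum_e\gamma_i^{(e)}u_i^{(e)},\qquad c_i=\sum_e\gamma_i^{(e)}\langle u_i^{(e)},o_i^{(e)}\rangle .$$
For $i,j\le n$, the factors $A_{ij}u_i$ and $A_{ij}\langle u_i,v_j-o_i\rangle$ in (B.1) sum to $\bar A_{ij}U_i$ and $\bar A_{ij}(\langle U_i,v_j\rangle-c_i)$. These terms are evaluated once, in time $n^2\Lambda^{O(1)}$. Only $O(NLn)$ other terms remain. ∎

## C Proofs of Section 2.3

### C.1 Helper Lemmas

For Boolean vectors, write $\langle f,g,x\rangle=\sum_if_ig_ix_i$. A triple is *orthogonal* if this sum is zero.

**Lemma C.1 (3-Orthogonal Vectors; after Williams, 2005).** Assume SETH. For all $\alpha>0$, $\nu\ge0$ and $\varepsilon>0$, there is $c_0$ with the following property. Given sets $\mathcal F,\mathcal G,\mathcal X\subseteq\{0,1\}^{\lceil c_0\ln n\rceil}$ of sizes at most $n^\alpha,n,n^\nu$, no bounded-error algorithm detects an orthogonal triple in time $O(n^{\alpha+1+\nu-\varepsilon})$. For $\nu=0$ we may take $\mathcal X=\{\mathbf 1\}$.

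*Proof.* We may assume $\varepsilon<\min\{\alpha,1\}$. For any $\varepsilon'>0$, the sparsification lemma (Impagliazzo et al., 2001) reduces $k$-SAT on $v$ variables to $2^{\varepsilon'v}$ formulas with $O(v)$ clauses. Split the variables in the proportions $\alpha:1:\nu$. For each partial assignment, list the indicator vector of the clauses it does not satisfy. Orthogonal triples are exactly the satisfying assignments. An algorithm for every $c_0$ would therefore refute SETH. ∎

**Lemma C.2 (Counting with Exponentials).** Let $m\ge1$ and $\kappa\in(0,1]$. There are reals $\pi_0,\dots,\pi_m$ with $\sum_p|\pi_p|\le1$ such that $H(u)=\sum_p\pi_pe^{\kappa pu/m}$ satisfies
$$H(1)=\dots=H(m)=0,\qquad H(0)\ge\Big(\frac{\kappa}{4e}\Big)^m .$$

*Proof.* Define the coefficients by
$$\sum_p\pi_py^p=\prod_{u=1}^m\frac{e^{\kappa u/m}-y}{e^{\kappa u/m}+1}.$$
The coefficients of each factor have $\ell_1$-norm one, and the required zeros are immediate. Finally,
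$$H(0)=\prod_{u=1}^m\tanh\frac{\kappa u}{2m}\ge\prod_{u=1}^m\frac{\kappa u}{4m}\ge\Big(\frac\kappa{4e}\Big)^m. \qquad∎$$

### C.2 Proof of Theorem 2.3

We may assume $\varepsilon\le1/2$. Take an instance from Lemma C.1. Append one coordinate, equal to $0$ in $\mathcal F$ and to $1$ in $\mathcal G$ and $\mathcal X$. This preserves orthogonality. Let $m=O(\log n)$ be the new dimension and let $e_m$ be the last basis vector.

Since $B^2\ge b\ln n$, we can fix a constant $\kappa\in(0,1]$ with $\kappa m\le B^2/2$. All heads have size $s=m$. Unused layers have zero weights, except that their hidden ReLU biases equal one. We first describe the instance with real numbers and round it afterwards.

**Part (a).** Take $\alpha=1$. After splitting $\mathcal F$ and $\mathcal G$ into $O(\log n)$ pieces, we may assume that each has at most $n/(m+2)$ elements.

A token has five vector fields in $\mathbb R^m$, called `row`, `in`, `copy`, `query` and `key`. It has five scalar fields, called `one`, `type`, `val`, `hit` and `out`. The field `one` equals $1$. The fields `copy`, `query`, `hit` and `out` start at zero. The others are set as follows.

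| Token | `type` | `row` | `in` | `key` | `val` |
|---|---|---|---|---|---|
| prompt, one per $f\in\mathcal F$ | $-1$ | $f$ | $0$ | $0$ | $0$ |
| prompt, one per $g\in\mathcal G$ and $0\le p\le m$ | $-1$ | $e_m$ | $0$ | $(p/m)g$ | $\pi_p$ |
| prompt, padding up to length $n$ | $-1$ | $e_m$ | $0$ | $0$ | $0$ |
| all $L$ input tokens of the example $x\in\mathcal X$ | $+1$ | $e_m$ | $x$ | $0$ | $0$ |

*Block 1 copies the input.* Let $B_1^2=\min\{B^2,\frac12\ln(n/L)\}-1$. Every query is $B_1\mathbf 1$. A token's key is $B_1\mathbf 1$ times its `type`, and its value is `in`. The logits are $B_1^2$ toward input tokens and $-B_1^2$ toward prompt tokens. So every token receives $\mu x$, where
$$\frac1\mu=1+\frac nLe^{-2B_1^2}=1+e^{\max\{\sigma,0\}+2}\le(\ln n)^{O(1)}.$$
This is the only use of the assumption on $\sigma$.

The matrix $W_O$ multiplies by $1/\mu$ and writes $x$ into `copy`. The feed-forward layer writes $\mathrm{ReLU}(2\cdot\texttt{row}+2\cdot\texttt{copy}-3)$ into `query`. This is the coordinatewise product of `row` and $x$. All pre-activations lie in $\{-3,-1,1\}$.

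*Block 2 counts.* The query and key are $\sqrt{\kappa m}$ times the fields `query` and `key`. Their entries are at most $B/\sqrt2$. The value is `val`, and the result is written into `hit`.

For a token whose `query` field is $w$, the softmax denominator is at most $2ne^{\kappa m}$. The numerator is
$$\sum_{g\in\mathcal G}\sum_{p=0}^m\pi_pe^{\kappa p\langle w,g\rangle/m}=H(0)\cdot\#\{g\in\mathcal G:\langle w,g\rangle=0\}.$$
Tokens that do not come from $\mathcal F$ have $w=e_m$, so their `hit` is zero. The token of $f$ has positive `hit` if some $(f,g,x)$ is orthogonal, and zero `hit` otherwise.

*Block 3 collects.* All logits are zero, and the average of `hit` is written into `out`. Thus `out` is zero if $x$ lies in no orthogonal triple. Otherwise it is at least
$$\zeta=\frac{H(0)}{4n^2e^{\kappa m}}\ge n^{-O(1)}.$$
Choose $a$ so that $\delta\le\zeta^2/(10n)$. Then Inference decides the instance.

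*Gradient.* Set all labels to zero. Multiplying `val` by $\lambda$ in every prompt token multiplies `hit` and `out` by $\lambda$ and changes no other field. Differentiating at $\lambda=1$ gives
$$\sum_{j\le n}\texttt{val}_j\,\frac{\partial F}{\partial\,\texttt{val}_j}=\sum_{\text{examples}}\ \sum_{i>n}\big(\texttt{hit}_i^2+\texttt{out}_i^2\big). \tag{C.1}$$
The right side is zero if there is no orthogonal triple, and at least $\zeta^2$ otherwise. Since $|\texttt{val}_j|\le1$, a gradient with entrywise error $2\delta$ distinguishes the two cases.

*Rounding.* By Lemma B.1, we can round all data to $O(\log n)$ bits while changing outputs and gradients by at most $\delta$. The norm bound and the ReLU promise hold with at least inverse-polynomial slack, so they survive sufficiently fine rounding.

*Running time.* The transformer and the prompt do not depend on $\mathcal X$. Suppose preprocessing takes time $O(n^{\nu'})$, where we may assume $\nu'\ge\nu$. Apply Lemma C.1 with $|\mathcal X|\le n^{\nu'}$, and process $\mathcal X$ in batches of $N$ examples. Use $O(\log n)$ independent repetitions to reduce the error probability. An $O(Nn^{2-\varepsilon})$-time algorithm gives total time $n^{\nu'+2-\varepsilon+o(1)}$. This contradicts Lemma C.1 with $\varepsilon/2$.

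**Part (b).** Take $\mathcal X=\{\mathbf 1\}$. Delete block 1, initialize `query` to `row`, and use $N$ identical examples. The remaining two blocks decide the instance as before.

**Part (c).** If $\nu+\ell=0$, the claim follows from the input size. Otherwise take $\alpha=\nu+\ell$ and $\mathcal X=\{\mathbf 1\}$, and keep only block 2. The prompt contains the tokens of $\mathcal G$ and padding. Split $\mathcal F$ into $O(1)$ pieces, and distribute each piece over the `query` fields of the $NL$ input tokens. Their `hit` fields decide the instance, and so does (C.1).

In parts (b) and (c), the reduction takes time linear in the instance size up to polylogarithmic factors. It therefore does not affect the exponent. ∎

## D Proofs of Section 3

### D.1 Proof of Theorem 3.1

Take a graph on $v$ vertices and a large $k$ given by Hypothesis 2. Let $J$ be the $0/1$ matrix of non-adjacent pairs, with ones on the diagonal. For $k$-cliques $U$ and $V$, put
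$$u(U,V)=\langle\mathbf 1_U,J\mathbf 1_V\rangle\in\{0,\dots,k^2\}.$$
Three $k$-cliques form a $3k$-clique exactly when $u$ vanishes on all three pairs.

If there is no $k$-clique, reject. Otherwise list the $k$-cliques, with repetitions so that the list has length $v^k$. The prompt has a token $(U,p)$ for each entry $U$ and each $0\le p\le k^2$. Thus $n=(k^2+1)v^k$.

The token $(U,p)$ stores $\mathbf 1_U$, the vector $(p/k^4)J\mathbf 1_U$, and a one-hot encoding of $p$. Each example is a single token for a $k$-clique $X$. It stores $J\mathbf 1_X/k^2$ and a flag $1$ in separate fields. Repeat examples so that $N=n$. We scale $W_Q$ by $s$ to cancel the normalization, and take $\pi_p$ from Lemma C.2 with $m=k^2$ and $\kappa=1/k^2$.

*Block 1.* Token $(U,p)$ gives logit $u/k^2$ to the input, where $u=u(U,X)$, and logit zero to the prompt. With the flag as value, it receives
$$\mu_u=\frac{e^{u/k^2}}{n+e^{u/k^2}}.$$
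Define its gate by $\chi_U=\mathrm{ReLU}(\mu_1-\mu_u)$. This equals $\mu_1-\mu_0=\Theta(1/n)$ if $u=0$, and zero otherwise.

Use one ReLU unit for each $p$. To its pre-activation $\mu_1-\mu_u$, add the $p$-th one-hot coordinate minus one. The unit outputs $\chi_U$ on tokens $(U,p)$ and zero on all other tokens. So the layer can store both $\chi_U$ and $\pi_p\chi_U$ in token $(U,p)$. The input token has gate zero.

*Block 2.* The logit from a token of $U$ to the token $(V,p)$ is $p\,u(U,V)/k^4$, and the value is $\pi_p\chi_V$. The input token has key and value zero. The output $y_U$ has denominator $\Theta(n)$ and numerator
$$H(0)\sum_{V:\,u(U,V)=0}\chi_V .$$
The feed-forward layer replaces $y_U$ by $\min\{y_U,\chi_U\}=y_U-\mathrm{ReLU}(y_U-\chi_U)$. At the input token the attention output is nonnegative, so this minimum is zero.

*Block 3.* Average these numbers. The result is $\Omega(n^{-3})$ if $X$ extends to a $3k$-clique, and zero otherwise.

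Error $n^{-4}$ therefore suffices. All logits lie in $[0,1]$, so the leakage is at most $3/n$, even after rounding as in Appendix C. The size is $O(v)\le n^\gamma$ for large $k$. The instance is built in time $n^{1+O(1/k)}$. An $O(n^{\omega-\varepsilon})$-time algorithm, where we may assume $\varepsilon\le1/2$, would thus contradict Hypothesis 2. ∎

### D.2 Proof of Theorem 3.2, Part 1

The logit bound gives leakage $\theta=e^{2\rho}/n\le n^{-2\eta}$. So the following lemma suffices.

**Lemma D.1.** There is a constant $C$ such that the following holds for $\theta\in[1/n,\Lambda^{-C}]$. After $n^2\Lambda^{O(1)}$ preprocessing, any input with leakage $\theta$ can be evaluated to error $\delta$, with probability at least $1-1/n$, in time
$$L\big(n+\theta^2/\delta^2\big)\Lambda^{O(1)}.$$

*Proof.* Store the reference run. For each attention row, also store its log-normalizer and its prefix sums, so that we can sample from it in time $O(\log n)$. Rounding to $O(\log n)$ bits has a negligible effect.

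Fix an integer $0\le M\le\log_2(1/\delta)+1$. Block by block, we define a *level-$h$ estimate* of every prompt state, for $0\le h\le M$. Input tokens have only level-$M$ estimates. We show inductively that a level-$h$ estimate has error at most $\Lambda^{O(1)}\theta2^{-h}$. Before the first block, all estimates are exact.

**The estimator.** Consider one head, a token $i$ and a level $h$. Let $q$ be the query obtained from the level-$h$ estimate of token $i$ before this block. If $i$ is a prompt token, then $\bar q_i$, the row $\bar A_{i\cdot}$ and $\bar o_i$ are stored. If $i$ is an input token, set $\bar q_i=q$, and compute this row and $\bar o_i$ from the reference keys and values.

For $j\le n$, let $k_j^{(t)}$ and $v_j^{(t)}$ be obtained from the level-$t$ estimate of token $j$. Define
$$\Phi_j^{(-1)}=(1,\bar v_j),\qquad \Phi_j^{(t)}=\exp\Big(\frac{\langle q,k_j^{(t)}\rangle-\langle\bar q_i,\bar k_j\rangle}{s}\Big)\,\big(1,v_j^{(t)}\big)\quad(0\le t\le h).$$
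By Lemma B.2 and the induction hypothesis, the exponents have absolute value at most $\Lambda^{O(1)}\theta\le1/2$. For the same reasons,
$$\big\|\Phi_j^{(t)}-\Phi_j^{(t-1)}\big\|_\infty\le\Lambda^{O(1)}\theta2^{-t}.$$
Now telescope:
$$\sum_{j\le n}\bar A_{ij}\Phi_j^{(h)}=(1,\bar o_i)+\sum_{t=0}^h\mathbb E_{j\sim\bar A_{i\cdot}}\big[\Phi_j^{(t)}-\Phi_j^{(t-1)}\big]. \tag{D.1}$$
We estimate the $t$-th expectation from $4^{h-t}$ fresh samples.

**Accuracy.** Condition on the randomness of the earlier blocks. By Hoeffding's inequality, each coordinate of each estimated expectation has error at most
$$\Lambda^{O(1)}\theta2^{-t}\cdot O(\sqrt{\log n})\,2^{-(h-t)}=\Lambda^{O(1)}\theta2^{-h},$$
except with probability $n^{-10}$. A union bound covers all blocks, heads, tokens, levels and coordinates. Summing the $h+1=O(\log n)$ terms preserves the form of the error bound.

The first coordinate of (D.1) is at least $e^{-1/2}$. Together with the reference normalizer, (D.1) therefore gives the logarithm of the prompt's total weight, and the prompt's weighted mean value, to error $\Lambda^{O(1)}\theta2^{-h}$.

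The output $o_i$ is a softmax average of this aggregated item and the $L$ input items. We evaluate the input items directly from their level-$M$ estimates. The Lipschitz bounds in Lemma B.1 complete the induction.

The final error is at most $K\theta2^{-M}$, where $K=\Lambda^{O(1)}$ does not depend on $M$. Choose $C$ so that $K\theta\le1$, and take the least $M\ge0$ for which this error is at most $\delta$. Then $4^M\le1+4K^2\theta^2/\delta^2$.

**Running time.** Compute the input estimates block by block. Compute a prompt estimate only when it is requested, and then store it. This produces the same random variables as the definition above.

The number $R_r(h)$ of recursive requests caused by a level-$h$ estimate after $r$ blocks satisfies
$$R_r(h)\le1+R_{r-1}(h)+2\Lambda\sum_{t\le h}4^{h-t}\max_{t'\le t}R_{r-1}(t'),\qquad R_0(h)=1.$$
Hence $R_r(h)\le4^h\Lambda^{O(1)}$, and there are $L4^M\Lambda^{O(1)}$ requests in total.

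In addition, each of the at most $nD(M+1)$ distinct prompt estimates spends $L\Lambda^{O(1)}$ time on the input items. Each of the $DL$ input estimates spends $n\Lambda^{O(1)}$ time on its attention rows. Adding these costs proves the lemma. ∎

### D.3 Proof of Theorem 3.2, Part 2

We may assume $\eta\le1$. Put $\xi=\eta/8$ and $\rho_1=\frac12(1+\eta)\ln n$, so that $\rho_1<\rho$. We modify the construction for Theorem 2.3(a), with $L=1$.

Let $T_r$ be the Chebyshev polynomial of degree $r$. For a suitable $r=O(\sqrt m)$, the polynomial
$$Q(u)=\frac{T_r\big(\frac{m+1-2u}{m-1}\big)^2}{T_r\big(\frac{m+1}{m-1}\big)^2}$$
satisfies $Q(0)=1$ and $0\le Q\le\xi$ on $[1,m]$. Write $Q(u)=\sum_{t\le2r}Q_t\binom ut$. The coefficients are finite differences of values in $[0,1]$, so $|Q_t|\le2^t$.

For a Boolean vector $f$, let $\hat f$ have the coordinates $\hat f_I=\prod_{i\in I}f_i$, indexed by the sets $I\subseteq[m]$ with $|I|\le2r$. Then
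$$Q(\langle f,g,x\rangle)=\sum_IQ_{|I|}\,\hat f_I\,\hat g_I\,\hat x_I .$$
The dimension and the coefficients are at most $2^{O(\sqrt m\log m)}=n^{o(1)}$.

Replace $f$, $e_m$ and $x$ in the token table by $\hat f$, $\hat e_m$ and $\hat x$. Each $g\in\mathcal G$ now has a single token, with `key` equal to $(Q_{|I|}\hat g_I)_I$ and `val` equal to one. Turn one padding token into a *baseline token* by setting its `key` to $1-\xi$ at the coordinate $I=\emptyset$. Block 1 works as before, with $B_1^2=\frac12\ln n-1$.

In block 2, use the logits $\rho_1(2\langle\texttt{query},\texttt{key}\rangle-1)$. They lie in $[-\rho_1,\rho_1]$. Up to a common factor, the weights in a row are:

- $n^{1+\eta}$ for a token $g$ that completes an orthogonal triple;
- $n^{(1+\eta)(1-\xi)}$ for the baseline token;
- at most $n^{(1+\eta)\xi}$ for every other token.

Since $(1+\eta)(1-2\xi)\ge1+\eta/2$, the baseline token dominates the whole third group. Thus `hit` is $1-o(1)$ if the row has an orthogonal triple, and $o(1)$ otherwise. The feed-forward layer converts it into the exact indicator
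$$y=\mathrm{ReLU}(3\cdot\texttt{hit}-1)-\mathrm{ReLU}(3\cdot\texttt{hit}-2),$$
stored in a new field.

In block 3, token $j$ receives logit $\rho_1(2y_j-1)$ and has value $y_j$. The output is zero if $x$ lies in no orthogonal triple. Otherwise it is at least $n^{1+\eta}/(n^{1+\eta}+n)=1-o(1)$. Error $1/4$ distinguishes the two cases. The rounding and running-time arguments of Theorem 2.3(a), with batches of size one, complete the proof. ∎
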